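# Exact Learning Rates for Two-stage Best-scored Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage best-scored random forest (TBRF) of Hang, Chen and Suykens cuts the feature space into $m$ random cells and keeps, on each cell, the best of $k$ purely random trees. For $\alpha$-Hölder regression functions in dimension $d$, they obtain a learning rate with exponent below $0.11\alpha/d$. We show that the same algorithm, suitably tuned, attains the minimax rate $n^{-2\alpha/(2\alpha+d)}$, without a logarithmic factor and for every distribution of the covariates. We also determine the price of this rate. For $d\ge2$, for forests of $n^{o(1)}$ trees and for every budget $k=\exp(n^{\kappa+o(1)})$, we compute the exact exponent $\Gamma(\kappa)$ of the worst-case risk under the best tuning. The exponent is minimax if and only if $\kappa$ reaches an explicit threshold $\kappa^*\in(0,\alpha/(2\alpha+d))$. Without the first stage, the threshold is $d/(2\alpha+d)$. One candidate per cell already gives $\Gamma(0)\ge2\alpha/(2\alpha+(1+\alpha)d)$, and polynomially many candidates give the same exponent.

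## 1 Introduction

Large regression problems are often handled by dividing the feature space into cells and fitting the cells in parallel; see, for example, Meister and Steinwart (2016). Hang, Chen and Suykens (2019) proposed a random forest of this kind. Its first stage produces random cells with comparable numbers of samples. Its second stage grows several of Breiman's (2000) purely random trees on each cell and keeps the one with the smallest penalized empirical risk. Their main theorem bounds the excess risk, for $\alpha$-Hölder regression functions and any $\delta\in(0,1)$, by

$$
C\,n^{-\frac{c_T\alpha}{c_T\alpha(1+\delta)+2d}},\qquad c_T=0.22. \tag{1}
$$

For large $d$, this exponent is about eighteen times smaller than the minimax exponent $2\alpha/(2\alpha+d)$ (Stone, 1982). Moreover, the numbers of cells and candidates enter (1) only through the constant, so the bound does not show what either stage contributes.

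Other analyses of forests with uniformly drawn split directions also give suboptimal rates. Examples are Arlot and Genuer (2014) for balanced purely random forests, Klusowski (2021) for centered forests, and Hang, Liu and Steinwart (2019) and Gao and Zhou (2020) for classification. Bettinger, Portier and Saumard (2026a,b) identify elongated cells as the obstacle. Minimax rates are known for other tree methods. Mondrian forests attain them with a splitting law that depends on the side lengths (Mourtada, Gaïffas and Scornet, 2020). Empirical risk minimization over all trees attains them up to logarithms (Xu, Ghosh and Tan, 2026). These results do not say how much selection among purely random trees is needed to compensate for their shape.

We answer this question for TBRF, keeping its splitting rules, its quadratic penalty and its leaf averages.

*(i)* We prove a distribution-free learning rate that depends explicitly on the numbers of cells and candidates. It improves on (1) when both numbers are fixed, and it equals the minimax rate on an explicit region of the parameters.

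*(ii)* For forests of $n^{o(1)}$ trees, we prove a matching lower bound for every budget of candidates. It holds for all numbers of cells and all numbers of votes in stage one.

*(iii)* We quantify the benefit of the first stage. In high dimension, it reduces the number of candidates per cell needed for the minimax rate from about $\exp(n^{1-2\alpha/d})$ to about $\exp(n^{\alpha/d})$.

Section 2 recalls the algorithm and Section 3 states the main results. Section 4 contains the error analysis. All proofs are in Section 5, and Section 6 concludes.

## 2 Description of the Main Algorithm

### 2.1 Notations

The data $(X_i,Y_i)_{i\le n}$ are i.i.d. with law $\mathrm P$ on $[0,1]^d\times[-M,M]$. Put $f^*(x)=\mathbb E(Y\mid X=x)$. The excess risk and its empirical version are

$$
\mathcal E(g)=\|g-f^*\|^2_{L_2(\mathrm P_X)},\qquad 
\mathcal E_n(g)=\frac1n\sum_{i=1}^n\big[(Y_i-g(X_i))^2-(Y_i-f^*(X_i))^2\big].
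$$

We write $\nu_n$ for the empirical measure of the covariates.

An axis-parallel box $A$ has volume $|A|$, side lengths $\ell_i(A)$ and longest side $h(A)$. For $S\subset\{1,\dots,d\}$, put $\ell_S(A)=\prod_{i\in S}\ell_i(A)$ and $s=|S|$. Constants $c,C>0$ may depend on $d$, $M$, the smoothness parameters and any fixed exponents. They do not depend on $n$ or $\mathrm P_X$.

### 2.2 Best-scored Random Trees

To *split* a box, choose a coordinate uniformly and cut the corresponding side at a uniform point. Splitting recursively gives an infinite binary tree of boxes, which we call the *cut tree*. A *candidate* on a box $V$ is the sequence of partitions obtained by repeatedly splitting a uniformly chosen leaf.

On a cell $V_j$, draw $k_j$ independent candidates. The child best-scored tree minimizes

$$
\lambda_jp^2+\frac1n\sum_{i:X_i\in V_j}(Y_i-g(X_i))^2 \tag{2}
$$

over the candidates and over the number of splits $p\ge0$. Here $g$ is the average response on each leaf, and $0$ on empty leaves. Comparison with $p=0$ shows that the minimizer has $p\le M\lambda_j^{-1/2}$.

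### 2.3 Two-stage Best-scored Random Forest

Stage one starts from $[0,1]^d$ and performs $m-1$ steps. Each step draws $t$ sample points with replacement, called *votes*, and splits the leaf with the most votes. Ties are broken uniformly. The resulting cells are $V_1,\dots,V_m$.

The child trees on these cells form a parent tree $g_Z$. The forest $f_Z$ is the average of $T$ parent trees, which are i.i.d. given the data. As in Hang, Chen and Suykens (2019), $k_j$ and $\lambda_j$ may vary between cells. We allow them to be functions of the covariates and of the stage-one partition of the tree.

## 3 Main Results and Statements

### 3.1 Fundamental Assumption

**Assumption 1.** For some $\alpha\in(0,1]$ and $c_\alpha>0$, we have $|f^*(x)-f^*(x')|\le c_\alpha\|x-x'\|_1^\alpha$ for all $x,x'$.

Let $\mathcal P$ be the class of all such distributions. Nothing is assumed about $\mathrm P_X$. We take $d\ge2$ and comment on $d=1$ in Section 3.5.

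### 3.2 Oracle Inequality for Parent Best-scored Random Trees

**Theorem 2.** Let $t=1$ and $m\le n/2$. There is a random variable $\Xi\ge0$ with $\Pr(\Xi>x)\le2e^{-x}$ such that

$$
\mathcal E(g_Z)\le4\mathcal E(g)+C\sum_{j=1}^m\Big(\lambda_jp_j^2+\frac1{n^2\lambda_j}+\frac{1+\log k_j}n\Big)+\frac{C\,\Xi}n .
$$

This holds simultaneously for all $p_1,\dots,p_m$ and all $[-M,M]$-valued $g$ that, on each $V_j$, are constant on the leaves of one of the $k_j$ candidates after $p_j$ splits.

### 3.3 Learning Rates for Two-stage Best-scored Random Forest

Put

$$
\beta=\frac{\alpha}{(1+\alpha)d},\quad \rho=\frac\beta{1+\beta},\quad b_s=\frac{2\alpha}{2\alpha+s},\quad b=b_d,\quad q_s=\frac{2\alpha(1-\rho)}s .
$$

Thus $n^{-b}$ is the minimax rate. For $0\le s\le d$ and $q\ge0$, let

$$
\zeta_s(q)=\tfrac12\Big(2+q-\sqrt{(2+q)^2-8qs/d}\Big).
$$

With $n^\mu$ cells and about $\exp(n^\kappa)$ candidates per cell, the relevant exponents are

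$$
\begin{aligned}
\Phi_s(\mu)&=b_s(1-\mu)+\mu\zeta_s(b_s), & \Phi&=\min_{0\le s\le d}\Phi_s,\\
\Psi_s(\mu,\kappa)&=\rho(1-\mu-\kappa)+\kappa q_s+\mu\zeta_s(q_s), & \Psi&=\min_{1\le s\le d}\Psi_s .
\end{aligned}
$$

The exponent $\Phi$ accounts for fitting thin cells separately, and $\Psi$ accounts for the limited supply of candidates. Define

$$
\Gamma(\kappa)=\max_{0\le\mu\le1}\min\{\Phi(\mu),\Psi(\mu,\kappa)\},
$$

$$
\mu^*=(1-b)\Big(1-\frac{\zeta_{d-1}(b_{d-1})}2\Big),\qquad
\kappa^*=\max_{1\le s\le d}\frac{b-\rho-\mu^*(\zeta_s(q_s)-\rho)}{q_s-\rho}.
$$

We now specify the tuning. For a box $V$ and $K\ge1$, put

$$
\eta_K(V)=\max_{S\ne\emptyset}\big(\ell_S(V)/K\big)^{2\alpha/s}.
$$

Let $K$ be the largest power of two not exceeding $n^\kappa$, and let $n_j$ be the number of samples in $V_j$. Put

$$
K_j^\circ=\max\Big\{1,\ \max_{S\neq\emptyset}n_j^{1-b_s}\ell_S(V_j)^{b_s}\Big\},
$$

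and let $K_j$ be the smallest power of two that is at least $\min\{K_j^\circ,K\}$. Set

$$
z_j=\max\Big\{1,\frac{n_j\eta_{K_j}(V_j)}{K_j}\Big\},\quad N_j=\lceil K_jz_j^{1-\rho}\rceil,\quad k_j=(32d)^{2(K_j-1)},\quad\lambda_j=\frac1{nN_j}. \tag{3}
$$

Then $k_j\le\exp(Cn^\kappa)$, and $k_j=1$ when $\kappa=0$. The tuning uses $\alpha$ but no other knowledge of $\mathrm P$.

**Theorem 3.** Let $\mu\in[0,1)$, $\kappa\ge0$, $m\asymp n^\mu$ and $t=1$, and use (3). For every $\varepsilon>0$ and uniformly in $T\ge1$,

$$
\sup_{\mathrm P\in\mathcal P}\mathbb E\,\mathcal E(f_Z)\le C\Big(n^{-b}+\max_{0\le s<d}n^{\varepsilon-\Phi_s(\mu)}+n^{\varepsilon-\Psi(\mu,\kappa)}\Big).
$$

In particular, a suitable $\mu$ gives the rate $n^{-\Gamma(\kappa)+o(1)}$. If $\mu<\mu^*$ and $\Psi(\mu,\kappa)>b$, then

$$
\sup_{\mathrm P\in\mathcal P}\mathbb E\,\mathcal E(f_Z)\le C\,n^{-\frac{2\alpha}{2\alpha+d}} .
$$

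### 3.4 Optimality of the Learning Rates

**Theorem 4.** Fix $\kappa\ge0$. Let $m$ and $t$ be arbitrary sequences, let $T=n^{o(1)}$, and suppose that all $k_j$ and $1/\lambda_j$ are at most $\exp(n^{\kappa+o(1)})$. Then

$$
\sup_{\mathrm P\in\mathcal P}\mathbb E\,\mathcal E(f_Z)\ge n^{-\Gamma(\kappa)-o(1)} .
$$

Suppose also that $m=n^{\mu+o(1)}$, and that $\mu>\mu^*$ or $\Psi(\mu,\kappa)<b$. Then the supremum is at least $n^{-b+\delta}$ for some $\delta>0$ and all large $n$. Both statements remain true when $\mathrm P_X$ is restricted to be uniform.

Thus $\Gamma(\kappa)$ is the exact exponent of the optimally tuned forest. Its two extreme regimes are as follows.

**Corollary 5.**

(a) The best exponent with polynomially many candidates is attained with one candidate per cell, and equals

$$
\Gamma(0)=\frac{\zeta_1(q_1)}{1-\rho+\zeta_1(q_1)}\ \ge\ \frac{2\alpha}{2\alpha+(1+\alpha)d}.
$$

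(b) We have $\Gamma(\kappa)=b$ if and only if $\kappa\ge\kappa^*$. For $\kappa>\kappa^*$, the rate $O(n^{-b})$ is attained. The threshold satisfies

$$
0<1-b-\mu^*\le\kappa^*<\frac{\alpha}{2\alpha+d},
$$

and therefore $\kappa^*\sim\alpha/d$ as $d\to\infty$.

### 3.5 Comments and Discussions

By Markov's inequality, Theorem 3 also holds at any fixed confidence level, which is the form of (1). For fixed $m$ and $k_j$, its proof gives $n^{-\rho+o(1)}$ with $\rho=\alpha/(\alpha+(1+\alpha)d)$. This already improves on (1). The table gives rounded values for $\alpha=1$.

| $d$ | exponent in (1), $\delta\to0$ | $\Gamma(0)$ | minimax $b$ | $\mu^*$ | $\kappa^*$ | threshold for fixed $m$ |
|---|---|---|---|---|---|---|
| 2 | 0.052 | 0.394 | 0.500 | 0.430 | 0.116 | 0.500 |
| 3 | 0.035 | 0.283 | 0.400 | 0.509 | 0.119 | 0.600 |
| 5 | 0.022 | 0.181 | 0.286 | 0.623 | 0.104 | 0.714 |
| 10 | 0.011 | 0.095 | 0.167 | 0.766 | 0.071 | 0.833 |

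The last column is $1-b$, the solution of $\Psi(0,\kappa)=b$. Stage one lowers this threshold because candidates are selected independently on different cells. Beyond $n^{\mu^*}$ cells, however, too much volume lies in thin cells, and no method that fits the cells separately is minimax.

The lower bounds cover every fixed $T$, which is the setting of (1). They do not cover polynomially many trees. For $d=1$, the proof of Theorem 3 with $m=1$ and $\kappa>1-b$ still gives $O(n^{-b})$, since then $z_1=1$. We claim no threshold in that case.

Several tools come from earlier work. The weight $(y(1-y))^{a/2}$ in Lemma 6 is the profile known from partial match queries (Curien and Joseph, 2011; Duch, Lau and Martínez, 2016). Likewise, $1-\zeta_s(1)$ is the partial match exponent of relaxed $k$-d trees (Martínez, Panholzer and Prodinger, 2001). Arlot and Genuer (2014) study related moments of cell endpoints. We also use the continuous-time embedding of binary search trees (Pittel, 1984), additive martingales (Biggins, 1977), weighted union bounds over models (Barron, Birgé and Massart, 1999), and Assouad's method (see Tsybakov, 2009).

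## 4 Error Analysis

The number $\zeta=\zeta_s(q)$ is the smaller root of $\zeta(2+q-\zeta)=2qs/d$. It is concave in $q$, because the radicand equals $(q+2-4s/d)^2+16(s/d)(1-s/d)$. The quadratic equation gives

$$
\frac{2qs/d}{2+q}\le\zeta\le\frac{qs}d . \tag{4}
$$

For $0<q<2$, it can be rewritten as

$$
\frac sd\cdot\frac2{2+q-\zeta}+\Big(1-\frac sd\Big)\frac2{2-\zeta}=1. \tag{5}
$$

For such $q$, put $\xi=\zeta_s'(q)$ and $I=\zeta-q\xi$. Differentiation gives $q\xi=\zeta(2-\zeta)/(2+q-2\zeta)$, so

$$
0\le I\le\zeta/2. \tag{6}
$$

Boxes have VC dimension $2d$. By the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), there is an event $\Omega_n$ of probability at least $1-1/n$, depending only on the covariates, on which every box satisfies

$$
\mathrm P_X(A)\le2\nu_n(A)+\frac{C\log n}n,\qquad\nu_n(A)\le2\mathrm P_X(A)+\frac{C\log n}n. \tag{7}
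$$

### 4.1 Bounding the Approximation Error Term

The first lemma shows that, at the level of exponents, uniform cuts fragment no measure faster than Lebesgue measure. This is why the distribution-free upper bound matches a lower bound for the uniform design.

**Lemma 6.** Let $q\in(0,2]$ and $\theta\in(0,1]$ satisfy $q+\theta>1$, let $S\subset\{1,\dots,d\}$, and let

$$
\Lambda>\frac sd\cdot\frac2{1+\theta+q}+\Big(1-\frac sd\Big)\frac2{1+\theta}.
$$

For every box $V$ and finite measure $\nu$ on $V$, there is a function $F$ on the sub-boxes of $V$ with

$$
F(A)\ge c\,\nu(A)^\theta\ell_S(A)^q,\qquad F(V)\le C\nu(V)^\theta\ell_S(V)^q,\qquad\mathbb E[F(A')+F(A'')]\le\Lambda F(A).
$$

Here $A',A''$ are the parts of a split of $A$. The constants depend only on $d,q,\theta,\Lambda$.

**Lemma 7.** Let $t=1$, $S\ne\emptyset$, $\sigma\in(0,1]$, $q\in(0,2)$ and $qs\le d$. For every $\varepsilon>0$, conditionally on any data,

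$$
\mathbb E\sum_{j=1}^m\nu_n(V_j)^\sigma\ell_S(V_j)^q\le Cm^{1-\sigma-\zeta_s(q)+\varepsilon}.
$$

**Proposition 8.** Let $K$ be a power of two, $N\ge K$ an integer and $0<\varepsilon<\beta$. Draw at least $(32d)^{2(K-1)}$ candidates on a box $V$, and let $\mathcal A$ range over their partitions with $N$ leaves. Then

$$
\mathbb E\min_{\mathcal A}\sum_{A\in\mathcal A}\mathrm P_X(A)h(A)^{2\alpha}\le C\,\mathrm P_X(V)\,\eta_K(V)\,(K/N)^{\beta-\varepsilon}.
$$

### 4.2 Bounding the Sample Error Term

Give each cell an infinite list of candidates, of which the algorithm uses the first $k_j$. A *model* $\omega=(a_j,p_j)_{j\le m}$ specifies a candidate index and a number of splits for each cell. Let $\mathcal T_\omega$ be the set of $[-M,M]$-valued functions that are constant on its leaves, and put $|\omega|=\sum_j(1+p_j+\log a_j)$.

**Lemma 9.** Let $t=1$ and $m\le n/2$. There is $\Xi\ge0$ with $\Pr(\Xi>x)\le2e^{-x}$ such that, for all $\omega$ and $g\in\mathcal T_\omega$,

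$$
\max\{\mathcal E(g)-2\mathcal E_n(g),\ \mathcal E_n(g)-2\mathcal E(g)\}\le C(|\omega|+\Xi)/n .
$$

### 4.3 Bounding the Error from Below

In this subsection, $\mathrm P_X$ is uniform and $t$ is arbitrary. We first show that stage one produces the shapes responsible for the exponent in Lemma 7.

**Lemma 10.** Let $m=n^{\mu+o(1)}$ with $0\le\mu<1$. Fix $S$, $q\in(0,2)$ and $\varepsilon>0$. Call a stage-one cell $V$ *critical* if

$$
\big|\log_n|V|+\mu\big|\le\varepsilon\quad\text{and}\quad\big|\log_n\ell_S(V)+\mu\xi\big|\le\varepsilon .
$$

For large $n$, conditionally on any covariates in $\Omega_n$, the expected total volume of the critical cells is at least $n^{-\mu I-\varepsilon}$.

For a partition $\mathcal A$ into boxes, put

$$
\operatorname{Bias}(\mathcal A)=\sum_{A\in\mathcal A}|A|\,h(A)^{2\alpha},\qquad\operatorname{Dim}(\mathcal A)=\sum_{A\in\mathcal A}\min\{1,n|A|\}.
$$

The next lemma shows that a candidate is exponentially unlikely to make both quantities small.

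**Lemma 11.** Fix $\Delta,\tau\ge0$ and $\varepsilon>0$. There is $c>0$ such that the following holds for large $n$. Let $K\ge1$ be an integer, let $S\ne\emptyset$, and let $V$ be a box with $n|V|\ge Kn^{\Delta+2\tau+3\varepsilon}$. With probability at least $1-2e^{-cK}$, every partition $\mathcal A$ of a given candidate on $V$ satisfies

$$
\operatorname{Bias}(\mathcal A)\ge c|V|\Big(\frac{\ell_S(V)}K\Big)^{2\alpha/s}n^{-\beta(2\Delta+\tau)}\quad\text{or}\quad\operatorname{Dim}(\mathcal A)\ge cKn^{\Delta+\tau-3\varepsilon}.
$$

**Lemma 12.** There are $\mathrm P\in\mathcal P$ with uniform design and $c>0$ with the following property. Fix covariates in $\Omega_n$ and a finite partition $\mathcal A$ of a box $V$ into boxes. Let $g_{\mathcal A}$ be the corresponding leaf-average rule. Then $\int_V(g_{\mathcal A}-f^*)^2\ge c\operatorname{Bias}(\mathcal A)$ always holds. With conditional probability at least $1-e^{-c\operatorname{Dim}(\mathcal A)}$, we also have

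$$
\int_V(g_{\mathcal A}-f^*)^2\ge\frac{c\operatorname{Dim}(\mathcal A)}{n\log n}.
$$

For a triple $(\mu_0,\kappa_0,s)$ with $s\ge1$, evaluate $\xi$ and $I$ at $q=q_s$ and define

$$
u=1-\mu_0-\kappa_0,\qquad v=\frac{2\alpha}s(\kappa_0+\mu_0\xi),\qquad\tau=(1-\rho)(u-v). \tag{8}
$$

Since $\beta(1-\rho)=\rho$, we have

$$
v+\beta\tau=u-\tau,\qquad u-\tau+\mu_0I=\Psi_s(\mu_0,\kappa_0). \tag{9}
$$

**Proposition 13.** Let $R_n$ be the supremum of $\mathbb E\,\mathcal E(g_Z)$ over the members of $\mathcal P$ with uniform design. Let $\mu_0\in[0,1)$ and $\kappa_0\ge0$.

(a) If $m\ge n^{\mu_0}$, then $R_n\ge n^{-\Phi(\mu_0)-o(1)}$. This holds for any second stage that uses, on each cell, only the responses in that cell.

(b) Suppose that $0\le\tau<u/2$ in (8), that $m=n^{\mu+o(1)}$ with $\mu\le\mu_0$, and that $k_j,1/\lambda_j\le\exp(n^{\kappa_0+o(1)})$. Then $R_n\ge n^{-\Psi_s(\mu_0,\kappa_0)-o(1)}$.

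The last lemma shows that the condition on $\tau$ holds wherever we need it.

**Lemma 14.**

(a) We have $\Phi_d\equiv b$. The function $\min_{s<d}\Phi_s$ is strictly decreasing, equals $b$ at $\mu^*$, and equals $0$ at $1$. Each $\Psi_s$ is positive and strictly increasing in both arguments, and $\Psi(\mu^*,\kappa^*)=b$.

(b) Suppose that $\Phi(\mu_0)=\Psi(\mu_0,\kappa_0)=\Psi_s(\mu_0,\kappa_0)=:\gamma$. Then $u\le\gamma$ and $0\le\tau<u/2$.

## 5 Proof

**Proof of Lemma 6.** For $a>-1$, define

$$
L_aw(y)=\int_y^1x^aw\Big(\frac yx\Big)dx+\int_0^y(1-x)^aw\Big(\frac{y-x}{1-x}\Big)dx,\qquad\phi_a(y)=(y(1-y))^{a/2}.
$$

For $w=\phi_a$, the first integrand is $y^{a/2}(x-y)^{a/2}$. The two integrals are therefore $\frac2{2+a}(1-y)\phi_a(y)$ and $\frac2{2+a}y\phi_a(y)$. Hence

$$
L_a\phi_a=\frac2{2+a}\phi_a. \tag{10}
$$

Fix a small $\delta\in(0,1)$. Let $y_i\in[0,1]$ be the relative coordinates of a point in $A$, and define weights as follows.

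- For $i\in S$, put $a=q+\theta-1\in(0,2]$ and $w_i=\delta+\phi_a$.
- For $i\notin S$, put $a=\theta-1\in(-1,0]$ and $w_i(y)=y^{a/2}(1-y)^{a/2}$. Omit either factor if the corresponding face of $A$ lies in the boundary of $V$.

Let $J(A)$ be the number of omitted factors, and set

$$
F(A)=\delta^{-J(A)}\ell_S(A)^q\,W(A)^\theta,\qquad W(A)=\int_A\prod_iw_i(y_i)\,d\nu .
$$

All weights are at least $\delta$, and for $A=V$ they are at most $2$. This gives the first two claims.

Suppose that coordinate $i$ is cut. Only $w_i$ changes, and the cut almost surely has $\nu$-measure zero. Let $U_B$ be the relative length of a child $B$. Hölder's inequality gives

$$
\mathbb E\sum_BU_B^{a+1-\theta}W(B)^\theta\le\Big(\mathbb E\sum_BU_B^{a+1}\Big)^{1-\theta}\Big(\mathbb E\sum_BU_B^aW(B)\Big)^\theta. \tag{11}
$$

The first expectation on the right is $2/(2+a)$. If both children use the same weight $w_i$ as $A$, the second is $W(A)$ with $w_i$ replaced by $L_aw_i$. There are three cases.

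*Case 1: $i\in S$.* Here $a+1-\theta=q$. Since $0<a\le2$,

$$
L_a1(y)\le\frac1{1+a}+\min\{y,1-y\}\le\frac2{2+a}+2\phi_a(y).
$$

With (10), this gives $L_aw_i\le(\frac2{2+a}+2\delta)w_i$. By (11), the expected sum of $F$ over the children is at most $(\frac2{1+\theta+q}+2\delta)F(A)$.

*Case 2: $i\notin S$ and no factor of $w_i$ is omitted.* Here $a+1-\theta=0$. By (10) and (11), the expected sum is at most $\frac2{1+\theta}F(A)$.

*Case 3: $i\notin S$ and some factor of $w_i$ is omitted.* Consider the left child $[0,x]$. Its left factor, if present, is $(y/x)^{a/2}\le y^{a/2}$. Its right factor is at most $(x-y)^{a/2}$, whose integral over $x\in(y,1)$ is at most $2/(2+a)$. The parent's right factor is at least $1$. Thus $\mathbb EW(B)\le\frac2{2+a}W(A)$, and by symmetry the same holds for the right child. Since $2/(2+a)\ge1$, Jensen's inequality gives $\mathbb EW(B)^\theta\le\frac2{2+a}W(A)^\theta$. At most one child keeps the value of $J$, and any other lowers it by one. The expected sum is therefore at most $\frac2{1+\theta}(1+\delta)F(A)$.

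Average over $i$ and take $\delta$ small. ∎

**Proof of Lemma 7.** We may assume $m\ge2$ and $\varepsilon\le\zeta$, where $\zeta=\zeta_s(q)\le1$ by (4). Put $\theta=1-\zeta+\varepsilon$. By (5), Lemma 6 applies with some $\Lambda<1$. So generation $l$ of the cut tree of $[0,1]^d$, denoted by $\mathcal G_l$, satisfies

$$
\mathbb E\sum_{A\in\mathcal G_l}\nu_n(A)^\theta\ell_S(A)^q\le C\Lambda^l. \tag{12}
$$

The $m-1$ votes are i.i.d. with law $\nu_n$ and independent of the cut tree.

Suppose that $\sigma\le\theta$. Bound the term of each cell by the term of its parent. A node $A$ is split only if it receives a vote. Given the cut tree, this has probability at most $\min\{1,m\nu_n(A)\}\le(m\nu_n(A))^{\theta-\sigma}$. By (12), the expectation in the lemma is at most $Cm^{\theta-\sigma}\sum_l\Lambda^l$.

Suppose that $\sigma>\theta$. If $A\in\mathcal G_l$ is a final cell, each vote in $A$ has split a different strict ancestor of $A$. So the number $B$ of votes in $A$ is at most $l$. For $\nu_n(A)>0$, the binomial law gives

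$$
\Pr(B\le l)\le(l+1)\,\mathbb E\frac1{1+B}\le\frac{l+1}{m\nu_n(A)}.
$$

Hence $\Pr(B\le l)\le(l+1)(m\nu_n(A))^{\theta-\sigma}$. By (12), the expectation is at most $Cm^{\theta-\sigma}\sum_l(l+1)\Lambda^l$. ∎

**Proof of Proposition 8.** Suppose first that $K=2^J\ge2$. Starting from $V$, halve a longest side of every current box, $J$ times. This gives $K$ congruent boxes, with longest side $h$, say. Let $S$ be the set of coordinates that were halved. Every side in $S$ has final length at least $h/2$. Hence $(h/2)^s\le\ell_S(V)/K$, and $h^{2\alpha}\le4\eta_K(V)$.

Call a candidate *regular* if its first $K-1$ splits form the complete binary tree of depth $J$, use these directions, and cut each node of height $r$ at a relative position within $2^{-r-1}$ of $1/2$. Its $K$ leaves then have longest side at most $h\prod_{r\ge1}(1+2^{-r})\le eh$.

There are $K2^{-r}$ nodes of height $r$. By the product formula for the shape of a random binary search tree, the complete shape has probability $\prod_r(2^r-1)^{-K2^{-r}}$. A candidate is therefore regular with probability at least

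$$
\prod_{r=1}^J(d\,4^r)^{-K2^{-r}}\ge(16d)^{-K}.
$$

There are at least $K(16d)^K$ candidates, so none is regular with probability at most $e^{-K}$. Take the first regular candidate, or the first candidate if none is regular. Since $h(V)^{2\alpha}\le K^2\eta_K(V)$, its $K$ leaves satisfy

$$
\mathbb E\sum_A\mathrm P_X(A)h(A)^{2\alpha}\le C\,\mathrm P_X(V)\eta_K(V). \tag{13}
$$

For $K=1$, (13) is immediate.

This choice does not depend on the later splits. Apply Lemma 6 to each of the $K$ leaves and each $S=\{i\}$, with $\nu=\mathrm P_X$, $\theta=1$, $q=2\alpha$ and $\Lambda=1-\beta+\varepsilon$. Sum the resulting functions $F$ over $i$ and over the current leaves. A split made when there are $l$ leaves multiplies the expected sum by at most $1-(\beta-\varepsilon)/l$. The product of these factors over $K\le l<N$ is at most $(K/N)^{\beta-\varepsilon}$. Combine this with (13). ∎

**Proof of Lemma 9.** We use the following case of Bartlett, Bousquet and Mendelson (2005, Theorem 3.3). Let $\mathcal H$ be a class of functions bounded by $4M^2$ that satisfy $\operatorname{Var}\psi\le16M^2\mathbb E\psi$. Suppose that, for $n'$ i.i.d. observations and every $r>0$, the expected Rademacher average of $\{\psi\in\mathcal H:16M^2\mathbb E\psi\le r\}$ is at most $\sqrt{Jr/n'}$. Then, with probability at least $1-2e^{-x}$, all $\psi\in\mathcal H$ satisfy

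$$
\max\{\mathbb E\psi-2\mathbb E_{n'}\psi,\ \mathbb E_{n'}\psi-2\mathbb E\psi\}\le C(J+x)/n',
$$

where $\mathbb E_{n'}$ is the empirical mean.

Condition on the indices and observations used as votes, on the stage-one cuts, and on all candidates. The models are now fixed, and the remaining $n'\ge n/2$ observations are i.i.d. with law $\mathrm P$.

The excess losses of the functions in $\mathcal T_\omega$ satisfy the variance condition. The loss is $4M$-Lipschitz, and the functions $g-f^*$ lie in a linear space of dimension at most $|\omega|+1$. The contraction and Cauchy–Schwarz inequalities therefore give the Rademacher condition with $J=|\omega|+1$.

Apply the cited result with $x+2|\omega|$ in place of $x$. A union bound over the models is possible because

$$
\sum_\omega e^{-2|\omega|}=\Big(\frac{\pi^2}{6(e^2-1)}\Big)^m<1.
$$

Finally, restoring the votes changes each empirical excess risk by at most $Cm/n\le C|\omega|/n$. ∎

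**Proof of Lemma 10.** If $\mu=0$, the cells of volume below $n^{-\varepsilon}$ have total volume $o(1)$, and all other cells are critical. So let $\mu>0$, and fix a small $\delta<\min\{\mu/2,1-\mu\}$. Below, "mass" refers to $\nu_n$.

*Step 1: the vote favors heavy leaves.* Let $\pi_A$ be the probability that leaf $A$ wins a vote. We claim that $\pi_A/\nu_n(A)$ is nondecreasing in $\nu_n(A)$ among the leaves of positive mass.

Take two leaves with $x=\nu_n(A)/(\nu_n(A)+\nu_n(A'))\le1/2$. Condition on the vote counts of all other leaves, so that $r$ votes remain for these two. Let $\phi(j)$ be the probability that a leaf with $j$ of them wins. Then $\phi(j)=0$ for $j<r/2$, and $\phi(0)=0$. We need $(1-x)\pi_A\le x\pi_{A'}$. For $j>r/2$, this holds term by term, since

$$
x^j(1-x)^{r-j+1}\le(1-x)^jx^{r-j+1}.
$$

If $r$ is even and $\phi(r/2)>0$, then $\phi(r/2)\le1/2$ and $\phi=1$ above $r/2$. The rule is then a mixture of strict majority among $r$ votes and strict majority among $r-1$ votes, the latter obtained by discarding one vote at random. The termwise inequality applies to both, which proves the claim.

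*Step 2: large nodes are split.* Put $y=n^{-\mu+\delta}$. Call a node *heavy* if its mass exceeds $y$, and let $H$ be the total mass of the heavy leaves. The quantity $H$ never increases. By Step 1, the next split is of a heavy leaf with probability at least $H$.

By (7), a heavy node $A$ has $y/3<|A|\le3\nu_n(A)$. The relative volumes $x$ of the strict descendants of a node have intensity $\sum_{l\ge1}2^l\log^{l-1}(1/x)/(l-1)!=2x^{-2}$. So the subtree of $A$ contains on average at most $6|A|/y$ nodes of volume above $y/3$. The expected number of future heavy splits is thus at most $18H/y$.

If $H'$ is the heavy mass after $L=\lceil36/y\rceil$ further steps, it follows that $L\,\mathbb EH'\le18H/y$, and so $\mathbb EH'\le H/2$. Iterating, a heavy leaf survives stage one with probability at most $y^{-1}2^{-\lfloor(m-1)/L\rfloor}$. This is smaller than any power of $1/n$. Outside this event, (7) shows that all cells have volume at most $3y$.

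*Step 3: small nodes are rarely split.* If $|A|\le n^{-\mu-\delta}$, then $\nu_n(A)\le1/(4m)$ by (7). Whenever $A$ is a leaf, the leaves of at least its mass have total mass at least $1/2$. Step 1 then gives $\pi_A\le2\nu_n(A)$. Conditionally on the cut tree, $A$ is therefore split with probability at most $1/2$.

*Step 4: change of measure.* Let $X$ be an independent uniform point, and let $A_l$ be the node of generation $l$ containing it. Along this path, the cut directions $R$ and length ratios $U$ are independent, with $R$ uniform and $U$ of density $2x$ on $(0,1)$. Equation (5) says that

$$
\mathbb E\,U^{q\mathbf 1\{R\in S\}-\zeta_s(q)}=1 .
$$

Tilt each step by this factor, and call the new law $\mathrm Q$. Its density on the first $l$ steps is $\ell_S(A_l)^q|A_l|^{-\zeta}$. Put $\chi=\mathbb E_{\mathrm Q}(-\log U)$. Differentiating the display in $q$ gives $\mathbb E_{\mathrm Q}(-\mathbf 1\{R\in S\}\log U)=\xi\chi$.

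Put $l_\pm=\lceil(\mu\pm2\delta)\chi^{-1}\log n\rceil$. Let $G$ be the event that, for both signs,

$$
\big|\log_n|A_{l_\pm}|+\mu\pm2\delta\big|\le\delta/2,\qquad\big|\log_n\ell_S(A_{l_\pm})+\xi(\mu\pm2\delta)\big|\le\delta/2 .
$$

The law of large numbers gives $\mathrm Q(G)\to1$. Changing measure back gives $\Pr(G)\ge n^{-\mu I-C\delta}$.

By Steps 2 and 3, with probability at least $\Pr(G)/4$, the event $G$ occurs and the cell $V$ of $X$ satisfies $A_{l_+}\subset V\subset A_{l_-}$. For small $\delta$, this cell is critical and the probability is at least $n^{-\mu I-\varepsilon}$. ∎

**Proof of Lemma 11.** Give each leaf an independent exponential clock of rate one, and split it when the clock rings. The resulting sequence of partitions has the law of a candidate.

*Step 1: many disjoint subtrees.* Put $v_0=|V|/K$. Let $\mathcal L$ be the set of nodes of the cut tree at which the volume first becomes at most $v_0$.

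Explore the nodes of volume above $v_0$ one at a time. Each is cut in its middle third with probability $1/3$, independently of the past. If $J$ such cuts occur, there are $J+1$ disjoint boxes of volume above $v_0/3$, so $J<3K$. By Chernoff's bound, the exploration ends within $18K$ splits with probability at least $1-e^{-3K/4}$.

In that case $\#\mathcal L\le19K$, and the members of volume below $v_0/76$ fill at most a quarter of $V$. So at least $3K/4$ members have volume in $[v_0/76,v_0]$. Each such member $A$ satisfies $\ell_S(A)\ge|A|/\ell_{S^c}(V)\ge\ell_S(V)/(76K)$. Therefore

$$
h(A)\ge\big(\ell_S(V)/(76K)\big)^{1/s}. \tag{14}
$$

Fix one such $A$. In the next two steps, time is measured from its birth, and lengths and volumes are relative to $A$. Put $z=(2\Delta+\tau)\log n$.

*Step 2: the bias at time $z$.* Let $i$ be a longest direction of $A$. Put $w_B=|B|\ell_i(B)^{2\alpha}$, and let $W_y$ be the sum of $w_B$ over the leaves at time $y$. The moments of one split give

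$$
\mathbb EW_y=e^{-\beta y},\qquad\mathbb E\sum_Bw_B^2=e^{-\beta_2y},\qquad d\beta_2=\frac{d+2}3-\frac2{3+4\alpha}.
$$

The function $\frac2{3+4\alpha}+\frac{2\alpha}{1+\alpha}$ increases with $\alpha$ and equals $9/7<4/3$ at $\alpha=1$. Since $d\ge2$, this shows $\beta_2>2\beta$.

Splitting $B$ changes $W$ by at most $w_B$. The martingale $e^{\beta y}W_y$ thus has second moment at most $1+\int_0^\infty e^{(2\beta-\beta_2)y}dy<\infty$. By the Paley–Zygmund inequality,

$$
\Pr\big(W_z\ge e^{-\beta z}/2\big)\ge c_1>0. \tag{15}
$$

*Step 3: the number of large leaves at time $z$.* The negative log-volume of the leaf containing a uniform point is a compound Poisson process with mean $y/2$ at time $y$. By the law of large numbers and Markov's inequality, with probability tending to one, the leaves of volume in $[n^{-\Delta-\varepsilon},n^{-\Delta+\varepsilon}]$ fill half of $A$ at time $2\Delta\log n$. There are then at least $n^{\Delta-\varepsilon}/2$ of them.

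Follow one of these leaves for a further time $\tau\log n$. Its number of descendant leaves is geometric with mean $n^\tau$. For $x\in(0,1)$, the expected sum of their relative volumes raised to the power $-x$ is $n^{\tau(1+x)/(1-x)}$. So the expected number with relative volume below $n^{-2\tau-\varepsilon}$ is at most

$$
n^{\tau+2\tau x^2/(1-x)-x\varepsilon}\le n^{\tau-\delta},
$$

for small $x$ and some $\delta\in(0,\varepsilon)$. With probability tending to one, there are at least $2n^{\tau-\delta/2}$ descendant leaves, and at most $n^{\tau-\delta/2}$ of them are this small.

By Markov's inequality, with probability tending to one this happens for at least half of the leaves followed. Then

$$
\text{at time }z,\text{ at least }n^{\Delta+\tau-3\varepsilon}\text{ leaves have relative volume at least }n^{-\Delta-2\tau-2\varepsilon}. \tag{16}
$$

By the hypothesis on $V$, these leaves have absolute volume at least $1/n$ for large $n$.

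*Step 4: conclusion.* Given $\mathcal L$, the subtrees are independent. Each satisfies both the event in (15) and (16) with probability at least $c_1/2$. By Chernoff's bound, with probability at least $1-e^{-cK}$, at least $cK$ of the nodes from Step 1 do so.

Consider the partition $\mathcal A$ at any time, and one of these nodes $A$. If $A$ is unborn or has age at most $z$, then $\mathcal A$ is coarser on $A$ than the partition at age $z$. The region $A$ then contributes at least $\frac12|A|h(A)^{2\alpha}e^{-\beta z}$ to $\operatorname{Bias}(\mathcal A)$. Otherwise it contributes at least $n^{\Delta+\tau-3\varepsilon}$ to $\operatorname{Dim}(\mathcal A)$, because refinement cannot decrease $\operatorname{Dim}$. One of the two cases holds for at least half of these nodes. Together with (14), this proves the lemma. ∎

**Proof of Lemma 12.** We first construct an $\alpha$-Hölder function $w$ whose oscillation on every interval $J\subset[0,1]$ is at least $c|J|^\alpha$. For $\alpha=1$, take $w(x)=x$. For $\alpha<1$, take the Weierstrass function $w(x)=\sum_{l\ge0}B^{-l\alpha}\cos(B^lx)$ with $B$ large.

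To check the oscillation, choose the smallest $l$ with $2\pi B^{-l}\le|J|$. Between two consecutive multiples of $\pi B^{-l}$ in $J$, the $l$-th term changes by $2B^{-l\alpha}$. The other terms together change by at most

$$
B^{-l\alpha}\Big(\frac\pi{B^{1-\alpha}-1}+\frac2{B^\alpha-1}\Big)\le B^{-l\alpha}.
$$

By Hölder continuity, a fixed fraction of this oscillation persists on two subintervals of length $c|J|$. Thus the variance of $w$ on $J$ is at least $c|J|^{2\alpha}$.

Let $Y\in\{-M,M\}$ have conditional mean $f^*(x)=M/2+c_0\sum_iw(x_i)$. For small $c_0$, Assumption 1 holds and $M/4\le f^*\le3M/4$. Let $Z_A$ be the value of $g_{\mathcal A}$ on $A$ minus the mean of $f^*$ on $A$. Then

$$
\int_A(g_{\mathcal A}-f^*)^2\ge c|A|h(A)^{2\alpha}+|A|Z_A^2 ,
$$

which gives the first claim.

Suppose that $A$ contains $n_A\ge1$ samples. Then $Z_A$ is a constant plus an average of $n_A$ independent, centered, bounded variables whose variances are bounded below. Hence $\mathbb EZ_A^2\ge c/n_A$ and $\mathbb EZ_A^4\le C(\mathbb EZ_A^2)^2$. The Paley–Zygmund inequality gives $\Pr(Z_A^2\ge c/n_A)\ge c$. If $n_A=0$, then $Z_A^2\ge M^2/16$.

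By (7), $1+n_A\le C\max\{1,n|A|\}\log n$. So, independently for each leaf, with probability at least $c$,

$$
|A|Z_A^2\ge\frac{c\min\{1,n|A|\}}{n\log n}.
$$

Chernoff's bound for independent $[0,1]$-valued variables gives the second claim. ∎

**Proof of Proposition 13.** (a) A rule that fits the final cells separately also fits the cells of any earlier step separately. We may therefore assume $m=\lceil n^{\mu_0}\rceil$. Fix $0\le s\le d$ and a set $S$ of size $s$, and apply Lemma 10 with $q=b_s$. Every critical cell satisfies

$$
\ell_{S^c}(V)\le\ell:=n^{-\mu_0(1-\xi)+2\varepsilon}.
$$

Put $r=(n\ell)^{-1/(2\alpha+s)}$. Take a uniformly shifted grid of cubes $Q$ of side $r$, and independent uniform signs $\sigma_Q$. Let $Y\in\{-M,M\}$ have conditional mean

$$
f^*=\sum_Q\sigma_Q\varphi_Q,\qquad\varphi_Q(x)=c_0\operatorname{dist}_\infty(x,Q^c)^\alpha .
$$

For small $c_0$, all these distributions belong to $\mathcal P$ and satisfy $|f^*|\le M/2$.

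Condition on covariates in $\Omega_n$, on stage one and on the shift. Let $x\in Q\cap V$ with $V$ critical, and condition also on all signs except $\sigma_Q$. The prediction at $x$ depends on $\sigma_Q$ only through the responses in $Q\cap V$. By (7), their number is at most

$$
2nr^s\ell+C\log n\le3r^{-2\alpha}.
$$

Each response contributes at most $Cr^{2\alpha}$ to the Kullback–Leibler divergence between the two signs. So the total divergence $\mathrm{KL}$ is bounded. The two laws satisfy $\int\min\{d\mathrm P_+,d\mathrm P_-\}\ge e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6). The mean squared error at $x$, averaged over $\sigma_Q$, is therefore at least $c\varphi_Q(x)^2$.

Averaging over the shift gives $cr^{2\alpha}$. Integrating over the critical cells gives

$$
R_n\ge c(n\ell)^{-b_s}n^{-\mu_0I-\varepsilon}\ge cn^{-\Phi_s(\mu_0)-3\varepsilon}.
$$

Since $s$ and $\varepsilon$ are arbitrary, (a) follows.

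(b) Use the distribution of Lemma 12, and apply Lemma 10 with $q=q_s$. Put $\Delta=\mu_0-\mu$ and $K=\lceil n^{\kappa_0+4\varepsilon}\rceil$. A critical cell $V$ has $n|V|/K\ge\frac12n^{u+\Delta-5\varepsilon}$. Since $u>2\tau$, Lemma 11 applies when $\varepsilon$ is small.

The minimizer of (2) is one of at most $k_j(1+M\lambda_j^{-1/2})\le\exp(n^{\kappa_0+o(1)})$ partitions. These partitions are generated without the responses. Apply Lemma 11 to all candidates, and then Lemma 12 to all those partitions that satisfy the second alternative. Each failure probability is at most $2\exp(-cn^{\kappa_0+\varepsilon})$. By a union bound, with conditional probability at least $1/2$,

$$
\int_V(g_Z-f^*)^2\ge c|V|\,n^{-\max\{e_1,e_2\}-C\varepsilon},
$$

where

$$
e_1=\frac{2\alpha}s(\kappa_0+\mu\xi)+\beta(2\Delta+\tau),\qquad e_2=u-\tau .
$$

By Lemma 10, it remains to show that $e_i+\mu I\le\Psi_s(\mu_0,\kappa_0)$ for $i=1,2$. For $e_2$, this follows from (9) and $I\ge0$. For $e_1$, (9) gives

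$$
e_1+\mu I=\Psi_s(\mu_0,\kappa_0)-\Delta\Big(\frac{2\alpha}s\xi+I-2\beta\Big).
$$

By concavity and (4),

$$
\frac{2\alpha}s\xi+I=\zeta_s(q_s)+\xi\Big(\frac{2\alpha}s-q_s\Big)\ge\zeta_s\Big(\frac{2\alpha}s\Big)\ge2\beta .
$$

This proves (b). ∎

**Proof of Lemma 14.** (a) Since $\zeta_d(q)=q$ for $q\le2$, we have $\Phi_d\equiv b$. Let $s<d$ and $\zeta=\zeta_s(b_s)$. Then

$$
b_s-b=b_s(1-s/d)(1-b),\qquad(b_s-\zeta)(2-\zeta)=2b_s(1-s/d).
$$

So $\Phi_s$ is strictly decreasing and equals $b$ at $\mu=(1-b)(1-\zeta/2)$. As $s$ grows, $b_s$ decreases and $sb_s$ increases. The smaller root $\zeta_s(b_s)$ therefore increases, and the first crossing occurs for $s=d-1$. At $\mu=1$, the minimum is $\Phi_0(1)=0$.

We have $q_s>\rho$, and (4) gives $\zeta_s(q_s)\ge2\rho$. This proves the claims about $\Psi_s$. The identity $\Psi(\mu^*,\kappa^*)=b$ restates the definition of $\kappa^*$.

(b) For $1\le r\le d$ and $x\in[0,1]$, define

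$$
H_r(x)=xu+\kappa_0y+\mu_0\zeta_r(y),\qquad y=\frac{2\alpha(1-x)}r .
$$

This function is concave. Moreover, $\rho<b_r<1$ and

$$
H_r(\rho)=\Psi_r(\mu_0,\kappa_0),\qquad H_r(b_r)=\Phi_r(\mu_0),\qquad H_r(1)=u.
$$

Since $H_s(b_s)\ge\gamma=H_s(\rho)$, we get $u-v=H_s'(\rho)\ge0$. Thus $\tau\ge0$. Also $(\mu_0,\kappa_0)\ne(0,0)$, because $\Phi(0)=b>\rho=\Psi(0,0)$. So $u\ge v>0$.

Choose $r$ with $\Phi_r(\mu_0)=\gamma$. If $r=0$, then $\gamma=1-\mu_0\ge u$. If $r\ge1$, then $H_r(\rho)\ge\gamma=H_r(b_r)$, and concavity gives $u=H_r(1)\le\gamma$.

Finally, (6) and $u>0$ give $\mu_0I\le\mu_0\zeta_s(q_s)/2<\gamma/2$. By (9),

$$
\tau=u+\mu_0I-\gamma<u-\gamma/2\le u/2. \qquad∎
$$

**Proof of Theorem 2.** Leaf averages minimize the empirical risk on a given partition. If $g_Z$ has $\hat p_j$ splits on $V_j$, summing (2) therefore gives

$$
\mathcal E_n(g_Z)+\sum_j\lambda_j\hat p_j^2\le\mathcal E_n(g)+\sum_j\lambda_jp_j^2 .
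$$

Apply Lemma 9 to $g_Z$ and to $g$. This yields

$$
\mathcal E(g_Z)\le4\mathcal E(g)+\sum_j\Big(2\lambda_jp_j^2-2\lambda_j\hat p_j^2+\frac{C(1+p_j+\hat p_j+\log k_j)}n\Big)+\frac{C\,\Xi}n .
$$

Now use $Cp/n\le2\lambda_jp^2+C^2/(8n^2\lambda_j)$ for $p=p_j$ and $p=\hat p_j$. ∎

**Proof of Theorem 3.** By convexity, it suffices to treat one parent tree. We may assume that $n$ is large and $\varepsilon<\beta$.

In Theorem 2, take $p_j=N_j-1$ and the minimizing candidates of Proposition 8. On each leaf, let $g$ equal the value of $f^*$ at some point of the leaf. By (3), the $j$-th remainder term is at most $CN_j/n$. Also,

$$
n_j\eta_{K_j}(V_j)(K_j/N_j)^{\beta-\varepsilon}\le K_jz_j^{1-\rho+\varepsilon}.
$$

Apply Proposition 8 conditionally on the data and on stage one. Then use (7) and $\eta_{K_j}\le1$ to replace $\mathrm P_X(V_j)$ by $n_j/n$. We obtain

$$
\mathbb E\,\mathcal E(g_Z)\le\frac Cn\,\mathbb E\sum_jK_jz_j^{1-\rho+\varepsilon}+\frac{Cm\log n}n .
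$$

If $z_j=1$, the summand is $K_j\le2K_j^\circ$. If $z_j>1$, then $K_j<K_j^\circ$, and so $K_j=K$. Since $z_j\le n$, the summand is then at most $n^\varepsilon K^\rho(n_j\eta_K(V_j))^{1-\rho}$. Therefore

$$
\begin{aligned}
\mathbb E\,\mathcal E(g_Z)\le{}&\frac{Cm\log n}n+C\sum_{S\ne\emptyset}n^{-b_s}\,\mathbb E\sum_j\nu_n(V_j)^{1-b_s}\ell_S(V_j)^{b_s}\\
&+C\sum_{S\ne\emptyset}n^{\varepsilon-\rho}K^{\rho-q_s}\,\mathbb E\sum_j\nu_n(V_j)^{1-\rho}\ell_S(V_j)^{q_s}.
\end{aligned}
$$

The first term is at most $Cn^{\varepsilon-\Phi_0(\mu)}$. For $s=d$ in the first sum, Hölder's inequality gives $\sum_j\nu_n(V_j)^{1-b}|V_j|^b\le1$, so this term is at most $Cn^{-b}$. Lemma 7 applies to all other terms, since $sb_s$ and $sq_s$ are at most $2\alpha\le d$. It bounds them by $Cn^{\varepsilon-\Phi_s(\mu)}$ and $Cn^{2\varepsilon-\Psi_s(\mu,\kappa)}$, respectively. Renaming $\varepsilon$ gives the stated bound. The remaining claims follow from Lemma 14(a). ∎

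**Proof of Theorem 4.** Given the data, the parent trees are i.i.d. The cross terms in the expansion of $\|f_Z-f^*\|^2$ therefore have nonnegative expectation, and

$$
\mathbb E\,\mathcal E(f_Z)\ge T^{-1}\,\mathbb E\,\mathcal E(g_Z).
$$

Since $T=n^{o(1)}$, it suffices to bound $R_n$.

If $\kappa\ge\kappa^*$, then $\Gamma(\kappa)=b$, and Proposition 13(a) with $\mu_0=0$ applies.

If $\kappa<\kappa^*$, Lemma 14(a) gives $\mu_0\in(\mu^*,1)$ with

$$
\Gamma(\kappa)=\Phi(\mu_0)=\Psi(\mu_0,\kappa)<b. \tag{17}
$$

Every subsequence has a further subsequence on which either $m\ge n^{\mu_0}$, or $m=n^{\mu+o(1)}$ for some $\mu\le\mu_0$. In the first case, use Proposition 13(a). In the second, use Proposition 13(b) with $\kappa_0=\kappa$; its hypothesis holds by Lemma 14(b). This proves the first statement.

For the second statement, suppose first that $\mu>\mu^*$. Then apply Proposition 13(a) with any $\mu_0\in(\mu^*,\min\{\mu,1\})$.

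Otherwise $\Phi(\mu)=b>\Psi(\mu,\kappa)$. Choose $\kappa_1>\kappa$ and $s$ with $\Psi(\mu,\kappa_1)=\Psi_s(\mu,\kappa_1)=b$. Lemma 14(b) gives $0\le\tau<u/2$ at $(\mu,\kappa_1,s)$. Since $\tau$ is continuous and decreasing in the budget exponent, this remains true at some $\kappa_0\in(\kappa,\kappa_1)$. Proposition 13(b) then applies with $\Psi_s(\mu,\kappa_0)<b$. ∎

**Proof of Corollary 5.** (b) The equivalence follows from Lemma 14(a) and (17). For $\kappa>\kappa^*$, apply Theorem 3 with $\mu$ slightly below $\mu^*$. The term $s=d$ in the definition of $\kappa^*$ equals

$$
1-b-\mu^*=(1-b)\zeta_{d-1}(b_{d-1})/2>0.
$$

For the upper bound, put $a=\alpha/d$, $\mu=(1-b)(1-a)$ and $\kappa=(1-b)a=\alpha/(2\alpha+d)$. By (4), $\zeta_{d-1}(b_{d-1})<2a$, so $\mu<\mu^*$. For $\zeta=\zeta_s(q_s)\le2a$,

$$
\Psi_s(\mu,\kappa)=\rho b+(1-b)\big(\zeta+a(q_s-\zeta)\big)\ge\rho b+(1-b)\frac{\zeta(2+q_s-\zeta)}2=b .
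$$

Hence $\Psi(\mu^*,\kappa)>b$, and so $\kappa^*<\kappa$. By (4), both bounds are asymptotic to $\alpha/d$.

(a) Since $\kappa^*>0$, we may take $\mu_0$ from (17) with $\kappa=0$. Lemma 14(b) gives $1-\mu_0\le\Gamma(0)\le\Phi_0(\mu_0)=1-\mu_0$. As $sq_s$ does not depend on $s$, the root $\zeta_s(q_s)$ is smallest at $s=1$. Therefore

$$
\Gamma(0)=\rho\,\Gamma(0)+(1-\Gamma(0))\zeta_1(q_1),
$$

which gives the formula. The inequality follows from $\zeta_1(q_1)\ge2\rho$. ∎

## 6 Conclusion

The two-stage best-scored random forest attains the minimax rate for Hölder regression under every design, provided that it has enough candidates and not too many cells. For forests of subpolynomial size, its best exponent is $\Gamma(\kappa)$ at every budget $\exp(n^{\kappa+o(1)})$. The first stage lowers the budget exponent required for the minimax rate from $d/(2\alpha+d)$ to $\kappa^*<\alpha/(2\alpha+d)$, although a polynomial budget never suffices. How the threshold changes when polynomially many trees are averaged remains open.
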